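# How Many Subproblems Can Stay Intact? Multi-Step Extensions of the Partial PPA Block-wise ADMM for Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial PPA block-wise ADMM leaves $q\le3$ parallel subproblems intact, that is, free of proximal terms, and ends each iteration with an extension step. We ask what replaces the number three when this step may combine the last $n$ iterations with fixed scalar coefficients. We require convergence for all solvable separable maximal monotone problems and all proximal parameters allowed by the original method. Such a step exists if and only if $q<\csc^2\frac{\pi}{4n+2}$. Thus three is the first term of the sequence $3,10,20,33,49,\dots$ We also determine the supremum of the effective step size over all $n$, for $q\ge2$. It is $2/\sqrt q$ for convex quadratic programs. For affine monotone problems it is an explicit theta constant asymptotic to $4\pi\sqrt q\,e^{-\pi^2\sqrt q/4}$, and for general monotone problems it is the same up to a factor polynomial in $q$. The exponential loss persists for adaptive linear-span rules such as Anderson acceleration.

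**Keywords:** alternating direction method of multipliers, multiple blocks, monotone operators, multi-step methods, conformal mapping.

**AMS classification:** 90C25, 65K15, 47H05.

## 1 Introduction

Block-wise versions of the alternating direction method of multipliers (ADMM) are designed for the convex model

$$\min\Big\{\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\ \Big|\ Ax+By=c\Big\},\tag{1.1}$$

where $A=(A_1,\dots,A_p)$, $B=(B_1,\dots,B_q)$, and set constraints are absorbed into the closed proper convex functions $f_i,g_j$. Their contraction analysis uses only the monotonicity of the optimality system

$$A_i^\top\lambda\in F_i(x_i),\qquad B_j^\top\lambda\in G_j(y_j),\qquad Ax+By=c.\tag{1.2}$$

We study (1.2) with arbitrary maximal monotone $F_i,G_j$. This covers separable variational inequalities, and it covers (1.1) when $F_i=\partial f_i$ and $G_j=\partial g_j$. Our standing assumptions are that $q\ge2$, every $A_i$ and $B_j$ has full column rank, and the set $W^*$ of solutions $w=(x,y,\lambda)$ is nonempty.

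With many blocks, both the Gauss–Seidel and the Jacobian splitting of the augmented Lagrangian method can diverge [2, 4]. He and Yuan [5] obtained convergence by forming two groups and adding proximal terms to the subproblems. Shen [13] showed that the second group needs no proximal terms if $q\le3$ and the output $\bar w^k$ of a sweep is followed by the extension step

$$w^{k+1}=w^k+\alpha(\bar w^k-w^k),\qquad 0<\alpha<2-\sqrt q.\tag{1.3}$$

Storing a few earlier iterates costs little compared with solving the subproblems. We therefore keep the sweep of [13] unchanged and ask: *how many subproblems can stay intact if the extension step remembers $n$ iterations, and how long can that step be?*

For the class (1.2), with convergence required for all proximal parameters allowed in [13], Theorem 3.2 gives the exact answer $q<\csc^2\frac{\pi}{4n+2}$:

| memory $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
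| largest $q$ | 3 | 10 | 20 | 33 | 49 | 68 |

Theorems 3.3–3.5 concern the length of the step. On (1.2), intact subproblems cost a factor $e^{\pi^2\sqrt q/4}$, up to powers of $q$.

Our tools have classical sources. Conformal maps enter the theory of multi-step linear solvers in [9], and the design of optimization methods through gain margins in [17]. Our weighted monotonicity inequality is of Zames–Falb type [18], and such inequalities were brought to optimization in [7]. For symmetric linear iterations with known spectral bounds, one extra memory slot is already optimal [11]. Here, by contrast, every additional slot enlarges the range of $q$.

Section 2 collects the tools. Section 3 states the algorithm and proves the results. Section 4 gives two explicit rules, and Section 5 concludes.

## 2 Preliminaries

### 2.1 A characterization of the sweep

Let $\beta>0$ and $\tau>p-1$. The sweep $\bar w=T(w)$ of [13], written through its optimality conditions, is

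$$\begin{cases}A_i^\top[\lambda-\beta(Ax+By-c)]-(1+\tau)\beta A_i^\top A_i(\bar x_i-x_i)\in F_i(\bar x_i),\\ B_j^\top[\lambda-\beta(A\bar x+By-c)]-\beta B_j^\top B_j(\bar y_j-y_j)\in G_j(\bar y_j),\\ \bar\lambda=\lambda-\beta(A\bar x+B\bar y-c).\end{cases}\tag{2.1}$$

By Minty's theorem, $T$ is single-valued and continuous. Its fixed points form $W^*$.

Replacing $(A,B,c,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta c,\lambda/\sqrt\beta)$, we may take $\beta=1$. We may also translate any chosen solution to the origin. Then $c=0$, $0\in F(0)$ and $0\in G(0)$, where $F,G$ are the product operators. With $\operatorname{diag}$ denoting the block diagonal part, put

$$D=(1+\tau)\operatorname{diag}(A^\top A)-A^\top A\succ0,\qquad S=\operatorname{diag}(B^\top B)\succ0,$$

and note that $B^\top B\preceq qS$. In terms of $d=\bar w-w$ and $\tilde\lambda=\lambda-A\bar x-By$, the sweep reads

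$$\begin{aligned}&\xi:=A^\top\tilde\lambda-Dd_x\in F(\bar x),&&\eta:=B^\top\tilde\lambda-Sd_y\in G(\bar y),\\&\bar\lambda=\tilde\lambda-Bd_y,&&A\bar x+B\bar y=-d_\lambda.\end{aligned}\tag{2.2}$$

### 2.2 A half-ellipse

In this subsection $q\ge2$ may be any real number. Define $\delta\in(0,\pi/4]$ and $a>0$ by $\sin\delta=\tanh a=q^{-1/2}$. Set

$$\mathcal E=\{v\in\mathbb C:\ \operatorname{Re}v>0,\ (\operatorname{Re}v)^2\cos^2\delta+(\operatorname{Im}v)^2\cot^2\delta<1\},$$

$$\Psi_q(v,m)=\frac2{\sqrt q}\operatorname{Re}v-\Big|\frac1m-m(1-v^2)\Big|\qquad(m>0).$$

Equivalently, $\mathcal E=\{\sin u:\ 0<\operatorname{Re}u\le\pi/2,\ |\operatorname{Im}u|<a\}$.

**Lemma 2.1** *(a) If $v=\sin u\neq1$ with $0\le\operatorname{Re}u\le\pi/2$, then*

$$\Psi_q(v,|\sec u|)=\frac2{\sqrt q}\operatorname{Re}v-2\big|\operatorname{Re}\sqrt{v^2-1}\big|=\frac{2\sin(\operatorname{Re}u)\sinh(a-|\operatorname{Im}u|)}{\cosh a}.\tag{2.3}$$

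*Every $v\in\mathcal E$ satisfies $\Psi_q(v,m)>0$ for some $m$.*

*(b) For $\operatorname{Re}v>0$, the inequality $\Psi_q(v,m)>0$ is equivalent to*

$$(|v|^2+1-m^{-2})^2<4(\operatorname{Re}v)^2(1-m^{-2}\cos^2\delta).\tag{2.4}$$

*If $m=\cos\delta/\cos\varphi$ with $\delta\le\varphi<\pi/2$, this becomes*

$$|v|^2+1-m^{-2}<2\sin\varphi\operatorname{Re}v,\tag{2.5}$$

*which describes the open disc whose real diameter has endpoints $\sin(\varphi\mp\delta)/\cos\delta$.*

*(c) Let $\psi(t)=\arcsin(t\cos\delta)$. If the open disc with real diameter $(l,r)$ lies in $\mathcal E$, then $\psi(r)-\psi(l)\le2\delta$.*

**Proof:** (a) For $m=|\sec u|$ we have $|m^{-1}-m\cos^2u|=2|\operatorname{Im}\cos u|$, which gives (2.3). For $v=1$, take $m$ large.

(b) Square the inequality and use $|v^2-e|^2=(|v|^2+e)^2-4e(\operatorname{Re}v)^2$ with $e=1-m^{-2}$. Completing the square in (2.5) gives $|v-\sin\varphi|<\tan\delta\cos\varphi$.

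(c) Write $\psi(r)=\varphi+\chi$ and $\psi(l)=\varphi-\chi$, and suppose $\chi>\delta$. Since $\varphi+\chi\le\pi/2$, the number $t=\tan\delta\tan\varphi$ lies in $(0,1)$. In the direction $(t,\sqrt{1-t^2})$, the support function of the full ellipse is $\tan\delta\sec\varphi$. That of the disc is

$$H(\chi)=(t\sin\varphi\cos\chi+\cos\varphi\sin\chi)/\cos\delta.$$

Now $H(\delta)=\tan\delta\sec\varphi$, and $H'(\chi')\cos\delta>\cos(\varphi+\chi')\ge0$ for $\chi'\in[\delta,\chi]$. So the disc leaves the ellipse, a contradiction. ∎

### 2.3 A weighted monotonicity inequality

We identify a sequence $(x^k)_{k\ge0}$ with the formal series $\sum x^k\zeta^k$, so that multiplication by a power series is a convolution. Let $\mathbb D$ be the open unit disc, and put

$$z=1-\zeta,\qquad e_b=\frac z{z+b}\quad(b>0).$$

On the circle $|\zeta|=1$,

$$\operatorname{Re}e_b=(1+b/2)|e_b|^2,\qquad |e_b|\le|z|/b,\qquad|1-e_b|\le b/|z|.\tag{2.6}$$

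In particular, $e_b$ lies in the closed disc with diameter $[0,1]$.

A *weight* is a finite sum $\kappa=1+\sum c_ie_{b_i}$ with $c_i\ge0$. Its real part is at least $1$ on $\overline{\mathbb D}$. Its expansion is $\kappa_0-\sum_{j\ge1}\kappa_j\zeta^j$, where $\kappa_1\ge\kappa_2\ge\dots\ge0$ and $\kappa_0-\sum_{j\ge1}\kappa_j=1$. The next proof exploits this monotonicity of the coefficients, as does Vigon's theorem on Wiener–Hopf factors [14].

**Lemma 2.2** *Let $F$ be monotone with $0\in F(0)$, and let $\xi^k\in F(x^k)$. For every weight $\kappa$ and every $N$,*

$$\sum_{k=0}^N\langle(\kappa x)^k,(\kappa\xi)^k\rangle\ge0.$$

**Proof:** Let $L$ be the lower triangular Toeplitz matrix of $\kappa$ of order $N+1$, and let $M=L^\top L$. For $i<j$,

$$M_{ij}=-\kappa_0\kappa_{j-i}+\sum_{l=1}^{N-j}\kappa_l\kappa_{j-i+l}\le-\kappa_{j-i}\le0.$$

The vector $L\mathbf1$ is positive and nonincreasing, so $M\mathbf 1=L^\top(L\mathbf1)\ge L\mathbf1>0$. The sum in question equals

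$$\sum_i(M\mathbf1)_i\langle x^i,\xi^i\rangle-\sum_{i<j}M_{ij}\langle x^i-x^j,\xi^i-\xi^j\rangle\ge0.\qquad∎$$

## 3 A multi-step partial PPA block-wise ADMM

### 3.1 Algorithm

> **Algorithm 1: Partial PPA block-wise ADMM with an $n$-step extension.**
>
> **Initialization:** Fix real numbers $\mu_i,\alpha_i$ $(0\le i<n)$ with $\sum\mu_i=1$. Choose $w^0$, and set $w^{-i}=w^0$, $d^{-i}=0$ for $i\ge1$.
>
> For $k\ge0$, compute $\bar w^k=T(w^k)$, $d^k=\bar w^k-w^k$, and
> $$w^{k+1}=\sum_{i=0}^{n-1}\big(\mu_iw^{k-i}+\alpha_id^{k-i}\big).\tag{3.1}$$

The extension is called *$q$-admissible* if $w^k$ converges to a point of $W^*$ for every problem (1.2) with $q$ blocks in the second group, and for all $p\ge1$, $\beta>0$, $\tau>p-1$ and $w^0$. Admissibility on a subclass of problems is defined in the same way.

Put $\rho=1-\sum\mu_i\zeta^{i+1}$ and $\sigma=\sum\alpha_i\zeta^{i+1}$. The *symbol* and the *effective step* of (3.1) are

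$$\omega=\frac{\rho}{\rho+\sigma},\qquad h=\lim_{\zeta\uparrow1}\frac{(1-\zeta)\sigma(\zeta)}{\rho(\zeta)}.$$

Conversely, every real rational function $\omega$ of degree at most $n$ with $\omega(0)=1$ and $\omega(1)=0$, written in lowest terms, defines an $n$-step extension. If its zero at $1$ is simple, then $h=-1/\omega'(1)$.

**Remark 3.1** For (1.3) we have $h=\alpha$. In general, an error component belonging to a small eigenvalue $s$ of $T-I$ is multiplied by $1+hs+O(s^2)$ per iteration. So $h$ measures the speed on the slow components.

Algorithm 1 relates to existing methods as follows.

- The case $n=1$ is the method of [13]. The case $n=2$ includes constant heavy-ball and Nesterov-type momentum.
- Like (1.3), the rule (3.1) treats all components of $w$ alike. The method of [15] handles any number of unregularized blocks by a separate backward step on the multiplier. Methods of that kind lie outside our class.

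### 3.2 Convergence analysis

**Theorem 3.1** *Let $\omega$ be a real rational function without poles in $\overline{\mathbb D}$, with $\omega(0)=1$ and $\omega(1)=0$. Suppose that for some weights $\kappa,\nu$, some $q'>q$ and some $c_0>0$,*

$$\operatorname{Re}\omega\ge c_0|1-\zeta|^2,\qquad\Psi_{q'}(\omega,|\kappa/\nu|)\ge0\qquad(|\zeta|=1).\tag{3.2}$$

*Then the extension defined by $\omega$ is $q$-admissible, and $\sum_k\|d^k\|^2\le C\|w^0-w^*\|^2$ for every $w^*\in W^*$. The constant $C$ does not depend on $F$, $G$, $w^0$ or $w^*$. In particular, $\min_{k\le t}\|d^k\|^2=O(1/t)$.*

**Proof:** Take $w^*=0$. We allow arbitrary starting values $w^0,\dots,w^{1-n},d^{-1},\dots,d^{1-n}$, and let $R$ be the largest of their norms. Write $\simeq$ for equality up to a sequence bounded by $CR\theta^k$, where $\theta<1$. This relation is preserved under multiplication by rational functions without poles in $\overline{\mathbb D}$.

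By (3.1), $\rho w-\sigma d$ is a polynomial with coefficients $O(R)$. Hence $d\simeq\omega\bar w$. Set $U=(X,Y,\Lambda)=(\kappa\bar x,\nu\bar y,\kappa\tilde\lambda)$ and $m=\kappa/\nu$. Then (2.2) gives

$$\kappa\xi\simeq A^\top\Lambda-\omega DX,\qquad\nu\eta\simeq m^{-1}B^\top\Lambda-\omega SY,\qquad AX\simeq-\omega\Lambda-m(1-\omega^2)BY.$$

Apply Lemma 2.2 to $(F,\kappa)$ and to $(G,\nu)$, and add the results. This yields

$$\sum_{k=0}^N\langle U^k,(ZU)^k\rangle\le CR\sum_{k=0}^N\theta^k\|U^k\|,\qquad Z=\begin{pmatrix}\omega D&0&0\\0&\omega S&-m^{-1}B^\top\\0&m(1-\omega^2)B&\omega I\end{pmatrix}.\tag{3.3}$$

For $|\zeta|=1$ and any complex vector $V=(X,Y,\Lambda)$,

$$\operatorname{Re}V^*ZV=\operatorname{Re}\omega\,\big(\|X\|_D^2+\|Y\|_S^2+\|\Lambda\|^2\big)+\operatorname{Re}\big[\big(m(1-\omega^2)-1/\overline m\big)\Lambda^*BY\big].$$

By (3.2), the coefficient of $\Lambda^*BY$ has modulus at most $2\operatorname{Re}\omega/\sqrt{q'}$. Also $|\Lambda^*BY|\le\frac{\sqrt q}2(\|\Lambda\|^2+\|Y\|_S^2)$. Therefore

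$$\operatorname{Re}V^*ZV\ge\big(1-\sqrt{q/q'}\big)\operatorname{Re}\omega\,\big(\|X\|_D^2+\|Y\|_S^2+\|\Lambda\|^2\big).\tag{3.4}$$

The left side of (3.3) is unchanged if $U^k$ is replaced by zero for $k>N$. By Parseval's identity, (3.4) and (3.2), it is at least a fixed positive multiple of

$$E_N^2:=\|U^0\|^2+\sum_{k=1}^N\|U^k-U^{k-1}\|^2+\|U^N\|^2.$$

Since $\|U^k\|\le\sqrt{k+1}\,E_N$ for $k\le N$, inequality (3.3) gives $E_N\le CR$.

Thus the supremum norm of $U$ and the $\ell^2$ norm of $(1-\zeta)U$ are $O(R)$. Multiplication by $1/\kappa$ and $1/\nu$ transfers these bounds to $\bar x,\bar y,\tilde\lambda$, and then to $\bar\lambda\simeq\tilde\lambda-\omega B\bar y$. Because $d\simeq\frac{\omega}{1-\zeta}(1-\zeta)\bar w$, we obtain

$$\sum_k\|d^k\|^2\le CR^2,\qquad\sup_k\|w^k-w^*\|\le CR,\qquad w^{k+1}-w^k\to0.\tag{3.5}$$

Let $w^{k_j}\to w^\infty$ be a convergent subsequence. Continuity of $T$ gives $w^\infty\in W^*$. Apply (3.5) to the iteration from time $k_j$ on, with $w^*=w^\infty$. The corresponding $R$ tends to zero, so the whole sequence converges to $w^\infty$. ∎

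The next lemma gives a necessary condition.

**Lemma 3.1** *Let $\mathcal U=\{v\in\mathbb C\setminus\overline{\mathcal E}:\operatorname{Re}v\ne0\}$.*

*(a) For $v\in\mathcal U$ and all small $\tau>0$, there is a linear problem (1.2) with $p=1$ and unique solution $0$ for which, with $\beta=1$, the map $T-I$ has the eigenvalue $v/(1-v)$.*

*(b) If an extension is $q$-admissible on problems with affine $F_i,G_j$, then $\omega(1)=0$ and $\omega(\mathbb D)\subset\mathcal E$.*

**Proof:** (a) Let $r^2=q(v^2-1)$ with $\operatorname{Re}r\ge0$, and put $g=r-v$. Then $\operatorname{Re}g>0$. This is clear if $\operatorname{Re}v<0$, and follows from (2.3) otherwise. For small $\tau$, the number $f=1/g-\tau v$ also has positive real part.

On $\mathbb C=\mathbb R^2$ take $A_1=B_j=I$, $c=0$, $F_1(x)=fx$ and $G_j(y)=gy$. These operators are strongly monotone, and $0$ is the only solution. Put

$$\bar w=(rg;\,1,\dots,1;\,r-qv),\qquad w=(1-v)\bar w.$$

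Then $\tilde\lambda=r$ and (2.2) holds. The map $T$ is complex linear, and $(T-I)w=\frac v{1-v}w$.

(b) Start from this $w$. Then $w^k=c_kw$, and (3.1) gives

$$(1-\zeta)\sum_kc_k\zeta^k=\frac{(1-v)\,\omega(\zeta)}{\omega(\zeta)-v}.\tag{3.6}$$

Since $(c_k)$ is bounded, $\omega$ omits $v$ in $\mathbb D$. Since $c_k\to0$, letting $\zeta\uparrow1$ gives $\omega(1)=0$. As $\omega(0)=1$, the function $\omega$ is nonconstant. Its image $\omega(\mathbb D)$ is therefore open in the Riemann sphere and misses the closure of $\mathcal U$, which is the complement of $\mathcal E$. ∎

### 3.3 The number of intact subproblems

**Theorem 3.2** *A $q$-admissible $n$-step extension exists if and only if*

$$q<\csc^2\frac\pi{4n+2}.$$

*The condition is already necessary for admissibility on affine problems.*

The idea is that an $n$-step extension corresponds to a chain of $n$ discs in $\mathcal E$ joining $0$ to $1$.

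**Proof:** *Necessity.* We use the Grace–Walsh–Szegő theorem [10, Section 3.4]. It states that if a polynomial $\Phi(\zeta_1,\dots,\zeta_n)$ is symmetric and affine in each variable, then each of its values on $\mathbb D^n$ equals $\Phi(\zeta,\dots,\zeta)$ for some $\zeta\in\mathbb D$.

Write $\omega=P/Q$ in lowest terms. Let $\hat P,\hat Q$ be the symmetric multi-affine polynomials in $n$ variables whose diagonal restrictions are $P,Q$. By Lemma 3.1, neither $Q$ nor any $P-vQ$ with $v\notin\mathcal E$ vanishes in $\mathbb D$. Hence $\hat\omega=\hat P/\hat Q$ maps $\mathbb D^n$ into $\mathcal E$.

Fix $t\in(0,1)$. Let $v_i$ be the value of $\hat\omega$ when its first $i$ arguments are $0$ and the others are $t$. These numbers are real, with $v_0=\omega(t)$ and $v_n=1$.

Passing from $v_{i-1}$ to $v_i$ changes only one argument. In that argument, $\hat\omega$ is either constant or a real Möbius map bounded on $\mathbb D$. So either $v_{i-1}=v_i$, or both lie in an open disc that is centered on the real axis and contained in $\mathcal E$. Lemma 2.1(c) gives

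$$\psi(v_i)-\psi(v_{i-1})\le2\delta.$$

The last map, $\hat\omega(0,\dots,0,\cdot)$, does not depend on $t$. It is constant or has $1$ in the interior of its image. For $i=n$ the bound therefore improves to $2\delta-\epsilon_0$, with $\epsilon_0>0$ independent of $t$.

Sum these bounds and let $t\uparrow1$. Since $\psi(0)=0$ and $\psi(1)=\pi/2-\delta$, we get $\pi/2-\delta<2n\delta$. This is the stated inequality.

*Sufficiency.* Put $\vartheta=\pi/(4n+2)$. Choose $q'>q$ whose angle $\delta=\arcsin(q'^{-1/2})$ lies in $(\vartheta,2\vartheta)$. Define

$$v_i=\frac{\sin2i\vartheta}{\cos\delta},\qquad\varphi_1=\delta,\qquad\varphi_i=(2i-1)\vartheta\ \ (i\ge2),\qquad m_i=\frac{\cos\delta}{\cos\varphi_i}.$$

Then $0=v_0<\dots<v_{n-1}<1<v_n$, $\ 1=m_1<\dots<m_n$, and $v_1<2\sin\delta$.

Let $\mathcal K$ be the compact set consisting of

- the pairs $(v,m_i)$ with $v$ in the closed disc with diameter $[v_{i-1},v_i]$ and $\operatorname{Re}v\ge v_1/4$;
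- the pairs $(v_i,m)$ with $m_i\le m\le m_{i+1}$ and $1\le i<n$.

The function $\Psi_{q'}$ is positive on $\mathcal K$. For pairs of the first kind this is Lemma 2.1(b). For the second kind it follows from the endpoint values, because $m^{-1}-m(1-v_i^2)$ is monotone in $m$.

For small $\varepsilon>0$, put $b_i=\varepsilon^{2(n-i)}$ for $i<n$, and

$$\omega=\sum_{i=1}^n(v_i-v_{i-1})e_{b_i},\qquad\kappa=1+\sum_{i=1}^{n-1}(m_{i+1}-m_i)e_{b_i/\varepsilon},\qquad\nu=1.$$

Here $b_n$ is determined by $\omega(0)=1$, and it tends to $(v_n-1)/(1-v_{n-1})>0$ as $\varepsilon\to0$. The first condition in (3.2) follows from (2.6). We check the second in two ranges.

Let $|z|\ge b_1$. Consecutive scales in the list $b_1,b_1/\varepsilon,b_2,\dots,b_n$ have ratios of order $1/\varepsilon$. Select the scale nearest to $|z|$ on a logarithmic axis. By (2.6), the fractions with smaller scales equal $1+O(\sqrt\varepsilon)$, and those with larger scales are $O(\sqrt\varepsilon)$. Moreover $\operatorname{Re}e_{b_1}\ge1/4$. Thus $(\omega,|\kappa|)$ is within $O(\sqrt\varepsilon)$ of $\mathcal K$, and $\Psi_{q'}>0$ for small $\varepsilon$.

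Let $0<|z|\le b_1$, and put $e=|e_{b_1}|^2\ge|z|^2/(4b_1^2)$. By (2.6),

$$\operatorname{Re}\omega\ge v_1e,\qquad|\omega|^2\le(v_1^2+O(\varepsilon))e,\qquad0\le|\kappa|^2-1\le O(\varepsilon)e.\tag{3.7}$$

Since $v_1<2\sin\delta$, inequality (2.5) holds for small $\varepsilon$. At $z=0$ we have $\Psi_{q'}(0,1)=0$. Theorem 3.1 now applies. ∎

### 3.4 The largest effective step

Define

$$h_q=2\prod_{j=1}^\infty\tanh^2(ja)=2\bigg[\sum_{j\in\mathbb Z}(-1)^j\Big(\frac{\sqrt q-1}{\sqrt q+1}\Big)^{j^2}\bigg]^2,\qquad\tanh a=q^{-1/2}.$$

The second expression is $2\theta_4(e^{-2a})^2$, and the equality is Gauss's product formula. Poisson summation gives $h_q\sim4\pi\sqrt q\,e^{-\pi^2\sqrt q/4}$.

| $q$ | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| bound on $\alpha$ in [13] | 0.586 | 0.268 | none | none | none |
| $h_q$ | 0.867 | 0.450 | 0.256 | 0.0205 | 0.00107 |

**Theorem 3.3** *Let $n$ be unrestricted. The supremum of the effective steps of $q$-admissible extensions equals*

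*(a) $h_q$ on problems (1.2) with affine monotone $F_i,G_j$;*

*(b) $2/\sqrt q$ on problems (1.1) with convex quadratic $f_i,g_j$.*

**Proof:** Let $\mathcal D=\mathcal E$ in case (a), and $\mathcal D=\{\operatorname{Re}v>0\}\setminus[\sec\delta,\infty)$ in case (b).

*Step 1: an admissible symbol satisfies $\omega(1)=0$ and $\omega(\mathbb D)\subset\mathcal D$.* In case (a) this is Lemma 3.1.

In case (b), the example in that lemma is a convex quadratic program when $v>\sec\delta$ is real. So $\omega(1)=0$, and $\omega$ omits these values.

Next take zero objectives and $c=0$. Let the $B_j$ be unit vectors in a plane of $\mathbb R^3$, and let $A_1$ be normal to that plane. By moving the $B_j$, any $t\in(0,1)$ can be made an eigenvalue of $BB^\top$, with an eigenvector $\tilde\lambda$. If $v^2=-t/(1-t)$, then $\bar x=0$ and $\bar y=B^\top\tilde\lambda/v$ give a complex solution of (2.2) with $d=v\bar w$. By (3.6), $\omega$ omits every nonzero imaginary number. Since $\omega(\mathbb D)$ is open, connected and contains $1$, it lies in $\mathcal D$.

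*Step 2: the upper bound.* Let $\Omega:\mathbb D\to\mathcal D$ be the conformal map with $\Omega(0)=1$ and $\Omega'(0)<0$. It decreases on $(-1,1)$, and by reflection it is analytic at $1$ with a simple zero there. Schwarz's lemma applied to $\Omega^{-1}\circ\omega$ gives $\omega(t)\ge\Omega(t)$ on $(0,1)$. Hence $h\le-1/\Omega'(1)$.

In case (b), $v=\Omega(\zeta)$ is given by

$$\frac{1-\zeta}{1+\zeta}=\frac v{\sqrt{q-(q-1)v^2}},$$

so $-1/\Omega'(1)=2/\sqrt q$.

In case (a) we use Schwarz's map of the full ellipse onto $\mathbb D$ [8, Chapter VI]. It is $\chi(v)=\sqrt{k_0}\operatorname{sn}(\frac{2K}\pi\arcsin v)$, where the modulus $k_0$ and the quarter period $K$ belong to the nome $e^{-4a}$. It sends $\mathcal E$ onto the right half-disc, and $\chi(1)=\sqrt{k_0}$. Therefore

$$\frac{1-\zeta}{1+\zeta}=\frac{1-k_0}{\sqrt{k_0}}\,\frac{\chi(v)}{1-\chi(v)^2},\qquad-\frac1{\Omega'(1)}=2(1-k_0)\frac{2K}\pi.$$

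The identities $2K/\pi=\theta_3^2$, $\ k_0=\theta_2^2/\theta_3^2$ and $\theta_3(r^2)^2-\theta_2(r^2)^2=\theta_4(r)^2$ [1, Chapter 2] show that this number is $h_q$.

*Step 3: the spectrum.* After translation, $T$ is linear. We claim that $T-I$ has no eigenvalue $v/(1-v)$ with $v\in\mathcal D$. Otherwise (2.2) has a complex solution with $d=v\bar w$ and $\bar w\neq0$.

Suppose $v\in\mathcal E$. Choose $m>0$ with $\Psi_q(v,m)>0$, put $V=(m\bar x,\bar y,m\tilde\lambda)$, and take $\omega=v$ in $Z$. Monotonicity gives

$$\operatorname{Re}V^*ZV=-m^2\operatorname{Re}\bar x^*\xi-\operatorname{Re}\bar y^*\eta\le0,$$

which contradicts (3.4).

In case (b) it remains to exclude nonreal $v$ with $\operatorname{Re}v>0$. Now $f=\xi^*\bar x$ and $g=\bar y^*\eta$ are real and nonnegative, and (2.2) gives

$$f+\overline v\|\bar x\|_D^2+v\|\tilde\lambda\|^2+(1-v^2)\big(g+\overline v\|\bar y\|_S^2\big)=0.$$

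Multiply by $\overline v$ and take imaginary parts. This yields

$$f+(1+|v|^2)g+2\operatorname{Re}v\,\big(\|\bar x\|_D^2+\|\bar y\|_S^2\big)=0.$$

So $\bar x=0$ and $\bar y=0$, and then $\tilde\lambda=0$. This proves the claim.

The eigenvalue $0$ of $T-I$, if present, is semisimple. Indeed, a Jordan chain would give a starting point with $d^k$ constant and nonzero under every extension. But an admissible extension exists by Theorem 3.2.

*Step 4: approaching the bound.* For $0<\epsilon<1$, put

$$\omega_\epsilon(\zeta)=\Omega\big(\zeta(1-\epsilon+\epsilon\zeta)\big).$$

This function is analytic near $\overline{\mathbb D}$ and maps $\overline{\mathbb D}\setminus\{1\}$ into $\mathcal D$. Also $\omega_\epsilon'(1)=(1+\epsilon)\Omega'(1)$. On the circle, $1-|1-\epsilon+\epsilon\zeta|^2=\epsilon(1-\epsilon)|1-\zeta|^2$. Hence $\operatorname{Re}\omega_\epsilon\ge c_0|1-\zeta|^2$ there, for some $c_0>0$.

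Let $\omega$ be $1-\zeta$ times a Taylor polynomial of $\omega_\epsilon/(1-\zeta)$. As the degree grows, $\omega\to\omega_\epsilon$ in $C^2(\overline{\mathbb D})$. On the circle, $\operatorname{Re}(\omega-\omega_\epsilon)$ is even in $\arg\zeta$ and vanishes at $\zeta=1$, so it is $o(1)|1-\zeta|^2$. For large degree, $\omega$ therefore also maps $\overline{\mathbb D}\setminus\{1\}$ into $\mathcal D$.

The iterates of this extension satisfy

$$\sum_kw^k\zeta^k=\frac\omega{1-\zeta}\big[\omega I-(1-\omega)(T-I)\big]^{-1}w^0.$$

On $\ker(T-I)$ they are constant. On the complementary invariant subspace, Step 3 shows that the right side has no pole in $\overline{\mathbb D}$, so they tend to zero. The extension is thus admissible on the class in question, and its effective step can be made arbitrarily close to $-1/\Omega'(1)$. ∎

Nonlinear operators cost at most a further polynomial factor.

**Theorem 3.4** *There is an absolute constant $c_1>0$ such that the supremum $H_q$ of the effective steps of $q$-admissible extensions, on the whole class (1.2), satisfies*

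$$c_1q^{-24}e^{-\pi^2\sqrt q/4}\le H_q\le h_q.$$

**Proof:** The upper bound follows from Theorem 3.3(a). Since $H_q>0$ by the construction in Theorem 3.2, we may assume that $q$ is large. We replace the middle of the chain of discs by a continuous family. In this proof, put

$$q'=q+1,\quad\tanh a=q'^{-1/2},\quad\gamma=\tfrac2\pi a(1-a),\quad u_0=\tfrac32a,\quad u_1=\tfrac\pi2-a,\quad\varepsilon=a^6,$$

$$b'=\varepsilon^4,\qquad b=b'e^{-(u_1-u_0)/\gamma},\qquad b_2=\varepsilon^2b,\qquad b_1=\varepsilon^2b_2.$$

For $z\notin(-\infty,-b]$, define

$$u(z)=u_0+\gamma\int_b^{b'}\Big(1-\frac1{\sqrt{1+z/t}}\Big)\frac{dt}t=u_0+2\gamma\log\frac{1+\sqrt{1+z/b}}{1+\sqrt{1+z/b'}}.$$

The integral shows that $\operatorname{Re}u\le u_1$, and that $\operatorname{Im}u\ge0$ when $\operatorname{Im}z\ge0$. The quotient under the logarithm has modulus at least $1/(1+\sqrt2)$. Hence $\operatorname{Re}u\ge u_0-2\gamma>0$. Also $|\operatorname{Im}u|\le\pi\gamma$. For $\operatorname{Re}z\ge0$, the two formulas give

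$$\operatorname{Re}u\ge u_0,\qquad|\operatorname{Im}u|\le a-a^2,\qquad|u-u_0|\le\frac{\gamma|z|}{2b},\qquad|u-u_1|\le2\gamma\sqrt{b'/|z|}.\tag{3.8}$$

Thus $\sin u$ and $\sec u$ are bounded on the slit plane, are positive on $(-b,\infty)$, and preserve the upper half-plane. Any such function $\phi$ has the form

$$\phi(z)=\phi(0)+\int_{[b,\infty)}e_t\,d\mu(t),$$

where $\mu$ is a positive measure of mass $\phi(+\infty)-\phi(0)$. This is the representation of complete Bernstein functions [12, Theorem 6.2], with the support located by Stieltjes inversion. Discretizing $\mu$ gives finite nonnegative combinations $P_1,P_2$ of the $e_t$, $t\ge b$, with no larger mass, such that on $\overline{\mathbb D}$

$$|P_1-(\sin u-\sin u_0)|\le\varepsilon,\qquad|P_2-(\sec u-\sec u_0)|\le\varepsilon.$$

Let $v_1=\sin u_0$, $v_2=\cos a$ and $v_3=1+(1-v_2)/2$. Define

$$\omega=v_1e_{b_1}+P_1+(v_3-v_2)e_{b_3},\qquad\kappa=1+(\sec u_0-1)e_{b_2}+P_2,\qquad\nu=1,$$

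where $b_3=\frac12+o(1)$ is chosen so that $\omega=1$ at $\zeta=0$.

By (2.6) and (3.8), on the circle the pair $(\omega,|\kappa|)$ differs by $(O(\varepsilon),O(\varepsilon/a^2))$ from a pair $(v,m)$ in the following table.

| range of $\lvert z\rvert$ | $v$ | $m$ |
|---|---|---|
| $[b_1,\varepsilon b_2]$ | in the disc with diameter $[0,v_1]$, $\operatorname{Re}v\ge v_1/4$ | $1$ |
| $[\varepsilon b_2,\varepsilon b]$ | $v_1$ | in $[1,\sec u_0]$ |
| $[\varepsilon b,\varepsilon^2]$ | $\sin u(z)$ | $\lvert\sec u(z)\rvert$ |
| $[\varepsilon^2,2]$ | in the disc with diameter $[v_2,v_3]$ | $1/\sin a$ |

In each row $\Psi_{q'}(v,m)\ge a^3$ for small $a$:

- In the first two rows, it is at least $(2\tanh a-v_1)v_1/4$, which has order $a^2$.
- In the third row, the bound follows from (2.3) and (3.8).
- In the fourth row, $|m^{-1}-m(1-v^2)|\le(\frac32+o(1))a$, while $2\operatorname{Re}v/\sqrt{q'}=(2+o(1))a$.

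Since $1\le m\le1/\sin a$, the errors change $\Psi_{q'}$ by only $O(\varepsilon/a^2)=O(a^4)$.

For $|z|\le b_1$, the estimates (3.7) hold with absolute constants. Indeed, all other scales are at least $b_1/\varepsilon^2$, and their total mass is $O(1/a)$. As $v_1(2\tanh a-v_1)$ has order $a^2$, inequality (2.5) holds for $z\ne0$. At $z=0$ we again have $\Psi_{q'}(0,1)=0$, and (2.6) gives the first condition in (3.2). So Theorem 3.1 applies.

Finally, the coefficients of $\omega$ sum to at most $2$, and all its scales are at least $b_1$. Therefore

$$h\ge\frac{b_1}2\ge\frac12a^{48}e^{-\pi^2/(4a)}.$$

The bound $1/a\le\sqrt{q+1}$ completes the proof. ∎

The constant $h_q$ also limits variable steps, line searches and Anderson acceleration. For the proximal point method itself, bounds of this kind are given in [6].

**Theorem 3.5** *Fix $q\ge2$ and $\beta=1$. For every sufficiently large $k$, there exist $\tau>0$, a linear monotone problem (1.2) with $p=1$ and unique solution $w^*$, and a point $w^0\neq w^*$ with the following property. Every sequence with $w^i\in w^0+\operatorname{span}\{d^0,\dots,d^{i-1}\}$ and $d^i=T(w^i)-w^i$ satisfies*

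$$\|d^k\|\ge\frac{\|w^0-w^*\|}{3h_qk}.$$

**Proof:** The set $E=\{v/(1-v):v\in(\mathbb C\cup\{\infty\})\setminus\mathcal E\}$ is compact. Let $\Omega$ be as in Theorem 3.3(a), and let $r$ be a polynomial of degree at most $k+1$. The Bernstein–Walsh inequality [16] gives

$$|r(s)|\le\max_E|r|\cdot\big|\Omega^{-1}\big(s/(1+s)\big)\big|^{-k-1}\qquad(s\notin E).$$

Near $0$ we have $\Omega^{-1}(v)=1-h_qv+O(v^2)$. Hence $|r|\le(e+o(1))\max_E|r|$ on the circle $|s|=1/(h_qk)$, uniformly in $r$. If $r(0)=0$ and $r'(0)=1$, Cauchy's estimate gives

$$\max_E|r|\ge\frac{1-o(1)}{e\,h_qk}.$$

The image of $\mathcal U$ is dense in $E$, and our polynomials form a finite-dimensional space. So for large $k$ there are finitely many points $s_j$ in that image with $\max_j|r(s_j)|\ge1/(3h_qk)$ for all such $r$. As in [3], the minimax theorem provides probabilities $\pi_j$ with

$$\sum_j\pi_j|r(s_j)|^2\ge(3h_qk)^{-2}$$

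for all such $r$.

Take the direct sum of the corresponding problems from Lemma 3.1(a), with a common small $\tau$. Let the $j$th component of $w^0$ be an eigenvector for $s_j$ of norm $\sqrt{\pi_j}$. The span condition gives $d^k=r(T-I)w^0$ for a polynomial $r$ as above, and the bound follows. ∎

## 4 Two explicit extension steps

The constructions above use widely separated scales. For small $q$, simple coefficients suffice.

**Proposition 4.1** *The following extensions are $2$-admissible with $h=2/3$ and $4$-admissible with $h=1/8$, respectively:*

$$w^{k+1}=w^k+\tfrac23(w^k-w^{k-1})+\tfrac1{36}(19d^k-11d^{k-1}),\tag{4.1}$$

$$w^{k+1}=w^k+\tfrac12(w^k-w^{k-1})+\tfrac1{32}(7d^k-5d^{k-1}).\tag{4.2}$$

**Proof:** Put $s=(1-\zeta)/(1+\zeta)$. On the circle, $s^2=-t$ with $t\in[0,\infty]$. We use the following data.

| | $1/\omega$ | $\operatorname{Re}(1/\omega)$ | $\kappa$ | $\nu$ |
|---|---|---|---|---|
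| (4.1) | $\dfrac{4+23s+45s^2}{12s(1+5s)}$ | $\dfrac{1+75t}{4(1+25t)}$ | $1$ | $\dfrac{1+\sqrt{37}s}{1+5s}$ |
| (4.2) | $\dfrac{1+21s+42s^2}{16s(1+3s)}$ | $\dfrac{9(1+7t)}{8(1+9t)}$ | $\dfrac{1+3s}{1+\sqrt3s}$ | $1$ |

In both rows $\kappa$ and $\nu$ are weights, $\omega$ has no pole in $\overline{\mathbb D}$, and the first condition in (3.2) holds.

Take $v=\omega$ and $m=|\kappa/\nu|$ in (2.4), and divide by $|\omega|^4$. Both sides are then continuous on $[0,\infty]$. After clearing denominators, the two inequalities are

$$(5475t^2+431t-4)^2<18(1+75t)^2(1+13t)(1+25t),$$

$$(15660t^2+3375t+131)^2<144^2(1+7t)^2(1+27t)(1+9t).$$

The right sides exceed the left sides by, respectively,

$$2+6832t+67739t^2+5550t^3+2930625t^4,$$

$$3575+152550t+1012311t^2+1417176t^3+1667952t^4.$$

All coefficients are positive. The inequalities are thus strict on the compact interval $[0,\infty]$, and they persist for some $q'>q$. Theorem 3.1 applies. ∎

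**Remark 4.1** Rule (4.1) has a larger effective step than any admissible constant step, even on the convex model (1.1). For $q=2$ and real $v\downarrow\sqrt2$, Lemma 3.1(a) gives convex quadratic programs with an eigenvalue of $T-I$ tending to $-(2+\sqrt2)$. So (1.3) can diverge on (1.1) whenever $\alpha>2-\sqrt2\approx0.586$.

## 5 Conclusions

For monotone problems, the limit of three intact subproblems comes from using one step of memory. With $n$ steps, the exact limit is $q<\csc^2\frac\pi{4n+2}$. Every $q$ can therefore be reached, but the best effective step is $\exp(-\frac{\pi^2}4\sqrt q+O(\log q))$, against $2/\sqrt q$ for convex quadratic programs.

All extensions that are admissible on (1.2) apply to (1.1). The necessity part of Theorem 3.2 and the bounds involving $h_q$ use nonsymmetric operators and values of $\tau$ near its lower limit. We do not claim them for the convex subclass (1.1) or for a fixed $\tau$. Whether $H_q=h_q$ remains open.
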